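# A short proof of consistency of BIC and p-value criteria in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mielniczuk and Teisseyre proved that the Bayesian Information Criterion (BIC) and two scaled p-value criteria consistently select the minimal true logistic regression model. We give a short, self-contained proof of their theorem. One global bound on the log-likelihood, obtained from Jensen's inequality, handles both overfitting and underfitting. No limit distribution, Taylor expansion of the likelihood or consistency of its maximizer is needed. The setting is the original one: a deterministic design, a fixed number of regressors, a fixed true parameter, and nonnegative scaling constants of order $O(\log n)$ which diverge for the maximal p-value criterion. The design conditions are weaker. It suffices that the information matrix satisfies $\lambda_{\min}(\mathbf I_n)/\log^2 n\to\infty$ and $\max_i\mathbf x_i'\mathbf I_n^{-1}\mathbf x_i\to0$.

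**Keywords:** logistic regression, model selection, consistency, p-values, Jensen's inequality

## 1 Introduction

A selection rule is consistent if it picks the minimal true model with probability tending to one. Qian and Field [9] proved strong consistency of BIC in logistic regression, and generalized linear models with bounded covariates are treated in [11]. Pokarowski and Mielniczuk [7] proposed ranking models by scaled p-values of likelihood ratio statistics (cf. [8] for linear models). Mielniczuk and Teisseyre [6, Theorem 2] showed that BIC and two rules of this kind are consistent for logistic models with possibly unbounded covariates. This note simplifies the proof of that theorem.

The argument in [6] is the only one known to us that covers all three rules in this setting. It combines:

- the chi-square limit of the deviance [4];
- asymptotic theory of the maximum likelihood estimator [5];
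- a Taylor expansion on a small ball, extended by convexity;
- a law of large numbers, used to bound the null deviance;
- chi-square tail inequalities from [7].

We replace the first three ingredients by one elementary inequality, which places the graph of the log-likelihood under a cone. The fourth is replaced by the fact that a Bernoulli likelihood is at most 1, and the fifth by l'Hôpital's rule. The p-value rules then become penalized likelihood rules with random penalties, and a single comparison serves for all three criteria.

The idea behind our inequality is weak convex duality [2, Chapter 5]. Its closest use known to us is by Chardon, Pathak and Zhivotovskiy [3, Lemma 3.1], who represent the logistic log-likelihood ratio as a minimal Kullback–Leibler divergence. We need only the easy direction of such a representation, together with the classical bound of the Kullback–Leibler divergence by the chi-square divergence [10, Section 2.4]. Neither tool is new, and both are proved below in the form required. Global bounds on the logistic likelihood were also obtained by Bach [1], through control of third derivatives, and the hypothesis of our Proposition 1 resembles his condition on the Newton decrement. Our contribution is the choice of a dual point that controls correct and wrong models at once, and the resulting proof of consistency.

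Section 2 fixes the notation and defines the criteria. Section 3 states the results and gives the comparison argument. The Appendix applies it to the p-value rules and proves the two auxiliary results in full.

## 2 Logistic regression model and selection criteria

### 2.1 Logistic regression model

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbf R^M$ be deterministic, with $M$ fixed. The responses $y_i\in\{0,1\}$ are independent, with

$$P(y_i=1)=\pi_i=\frac{\exp(\mathbf x_i'\boldsymbol\beta_t)}{1+\exp(\mathbf x_i'\boldsymbol\beta_t)},$$

where $\boldsymbol\beta_t\in\mathbf R^M$ does not depend on $n$. The log-likelihood is

$$l(\boldsymbol\beta)=\sum_{i=1}^n\big[y_i\mathbf x_i'\boldsymbol\beta-\log(1+e^{\mathbf x_i'\boldsymbol\beta})\big].$$

Put $w_i=\pi_i(1-\pi_i)$. The score and the information matrix at $\boldsymbol\beta_t$ are

$$\mathbf s_n=\sum_{i=1}^n(y_i-\pi_i)\mathbf x_i,\qquad \mathbf I_n=\sum_{i=1}^n w_i\mathbf x_i\mathbf x_i'=\mathbf E\,\mathbf s_n\mathbf s_n'.$$

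A model is a subset $j$ of $f=\{1,\dots,M\}$, and $p_j$ is its cardinality. We write $0$ for the empty model and $t$ for the support of $\boldsymbol\beta_t$, which is the minimal true model. Define

$$L_j=\sup\{l(\boldsymbol\beta):\beta_k=0\text{ for }k\notin j\},\qquad D_{jk}=2(L_k-L_j).$$

Clearly $L_j\le L_k$ for $j\subseteq k$. Since $L_f\le0$ and $L_0=-n\log2$,

$$0\le D_{jk}\le 2n\log 2\qquad\text{for } j\subseteq k. \tag{1}$$

### 2.2 Model selection criteria

For $r\ge1$ let $p(x|r)=P(\chi^2_r>x)$. As in [6], the scaling constants satisfy $0\le a_n=O(\log n)$. Each criterion is optimized over all subsets of $f$, with ties broken arbitrarily.

**Minimal p-value criterion (mPVC).** With the convention $p(D_{00}|0)=e^{a_n}/\sqrt n$,

$$M_m^n=\operatorname{argmin}_j\; e^{p_ja_n}\,p(D_{0j}|p_j).$$

**Maximal p-value criterion (MPVC).** With the convention $p(D_{ff}|0)=1$, and assuming in addition that $a_n\to\infty$,

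$$M_M^n=\operatorname{argmax}_j\; e^{-p_ja_n}\,p(D_{jf}|M-p_j).$$

**Bayesian Information Criterion (BIC).**

$$BIC^n=\operatorname{argmin}_j\;[-2L_j+p_j\log n].$$

### 2.3 Criteria based on a restricted search

The initial ordering method sorts the variables $k\in f$ by decreasing $D_{(f\setminus\{k\})f}$. A criterion is then optimized only over the $M+1$ initial segments of this list, the empty one included.

## 3 Consistency properties of the criteria

The conditions imposed in [6] are:

**(A1)** $\gamma n\le\lambda_{\min}(\mathbf I_n)\le\lambda_{\max}(\mathbf I_n)\le\kappa n$ for some $\gamma,\kappa>0$.

**(A2)** $\max_{i\le n}\|\mathbf x_i\|^2\log(n)/n\to0$.

Write $\lambda_n=\lambda_{\min}(\mathbf I_n)$. When $\lambda_n>0$, let $\delta_n=\max_{i\le n}\|\mathbf I_n^{-1/2}\mathbf x_i\|$, where the square root is symmetric. We use only the following condition.

**(B)** $\lambda_n/\log^2n\to\infty$ and $\delta_n\to0$.

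**Remark 1.** Conditions (A1) and (A2) imply (B), since they give $\lambda_n\ge\gamma n$ and $\delta_n^2\le\max_i\|\mathbf x_i\|^2/(\gamma n)\to0$. The converse fails. For $M=1$, $\boldsymbol\beta_t=0$ and $x_i=i$, condition (B) holds but neither (A1) nor (A2) does.

The key step is the following deterministic bound.

**Proposition 1.** *Suppose that $\lambda_n>0$ and let $T_n=1+\|\mathbf I_n^{-1/2}\mathbf s_n\|$. If $\delta_nT_n\le1$, then*

$$l(\boldsymbol\beta)-l(\boldsymbol\beta_t)\le T_n^2-\sqrt{\lambda_n}\,\|\boldsymbol\beta-\boldsymbol\beta_t\|\qquad\text{for all }\boldsymbol\beta\in\mathbf R^M. \tag{2}$$

Since $\mathbf E\|\mathbf I_n^{-1/2}\mathbf s_n\|^2=M$, Markov's inequality gives $T_n=O_P(1)$. Under (B), therefore, (2) holds with probability tending to one. On that event every supremum $L_j$ is attained, so the criteria agree with their usual definitions through maximum likelihood estimators.

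As $L_t\ge l(\boldsymbol\beta_t)$, inequality (2) gives $D_{tf}\le2T_n^2$. If $k\in t\setminus j$, every parameter of model $j$ is at distance at least $|\beta_{t,k}|>0$ from $\boldsymbol\beta_t$, so (2) also gives $D_{jt}\ge2\sqrt{\lambda_n}\,|\beta_{t,k}|-2T_n^2$. Hence, under (B),

$$D_{tf}=O_P(1),\qquad\qquad D_{jt}/\log n\xrightarrow{P}\infty\quad\text{for } j\not\supseteq t. \tag{3}$$

For the p-value rules we also use a crude form of the classical chi-square tail asymptotics.

**Lemma 1.** *For each fixed integer $r\ge1$, uniformly in $x\ge0$,*

$$2\log p(x|r)=-x+(r-2)\log(1+x)+O(1).$$

We can now state the main result.

**Theorem 1.** *Assume (B), which holds in particular under (A1) and (A2). Let $0\le a_n=O(\log n)$, and for $M_M^n$ let also $a_n\to\infty$. If $\hat t$ is any of $BIC^n$, $M_m^n$, $M_M^n$, then $P(\hat t=t)\to1$.*

This contains Theorem 2 of [6], including the cases $t=0$ and $t=f$, and the unscaled rule mPVC with $a_n=0$. As in [6], the convergence is in probability, whereas [9] and [11] obtain almost sure results for BIC under other assumptions. The conclusion of [6] for initial ordering follows as well.

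**Corollary 1.** *Under the assumptions of Theorem 1, the three criteria combined with initial ordering are consistent.*

**Proof of Theorem 1 (common step and BIC case).** Consider a rule minimizing $C_j=-2L_j+\mathrm{pen}_j$, where the penalties may be random and satisfy

$$\mathrm{pen}_j=O_P(\log n)\ \text{ for all } j,\qquad \mathrm{pen}_j-\mathrm{pen}_t\xrightarrow{P}\infty\ \text{ for } j\supsetneq t. \tag{4}$$

We have

$$C_j-C_t=D_{jt}+(\mathrm{pen}_j-\mathrm{pen}_t).$$

If $j\not\supseteq t$, then $D_{jt}/\log n\xrightarrow{P}\infty$ by (3), while the bracket is $O_P(\log n)$. If $j\supsetneq t$, then $|D_{jt}|\le D_{tf}=O_P(1)$, while the bracket tends to infinity in probability. In both cases $C_j-C_t\xrightarrow{P}\infty$. There are finitely many models, so $t$ is the unique minimizer with probability tending to one.

The BIC penalty $p_j\log n$ satisfies (4). The two p-value rules are checked in the Appendix. □

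**Proof of Corollary 1.** By (3), for $k\in t$ we have $D_{(f\setminus\{k\})f}\ge D_{(f\setminus\{k\})t}\xrightarrow{P}\infty$. For $k\notin t$ we have $D_{(f\setminus\{k\})f}\le D_{tf}=O_P(1)$. Thus, with probability tending to one, $t$ is an initial segment of the ordering. By the proof of Theorem 1, it is also the unique optimizer among all models with probability tending to one. □

## Appendix

**Proof of Theorem 1 (consistency of $M_m^n$).** By Lemma 1, twice the logarithm of the criterion equals $-D_{0j}+\mathrm{pen}_j$, where

$$\mathrm{pen}_j=2p_ja_n+(p_j-2)\log(1+D_{0j})+O(1)\quad(j\ne0),\qquad \mathrm{pen}_0=2a_n-\log n.$$

Since $-D_{0j}=-2L_j+2L_0$, it suffices to check (4). Its first part follows from (1) and $a_n=O(\log n)$.

For the second part let $j\supsetneq t$. By (3),

$$0\le\log(1+D_{0j})-\log(1+D_{0t})\le D_{tj}\le D_{tf}=O_P(1).$$

Consequently

$$\mathrm{pen}_j-\mathrm{pen}_t=O_P(1)+\begin{cases}(p_j-p_t)\,[\,2a_n+\log(1+D_{0t})\,],& t\ne0,\\[2pt] 2(p_j-1)a_n+\log n,& t=0.\end{cases}$$

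Both expressions tend to infinity in probability, because $a_n\ge0$ and, when $t\neq0$, $D_{0t}\xrightarrow{P}\infty$ by (3). □

**Consistency of $M_M^n$.** By Lemma 1, minus twice the logarithm of the criterion equals $D_{jf}+\mathrm{pen}_j$, where

$$\mathrm{pen}_j=2p_ja_n-(M-p_j-2)\log(1+D_{jf})+O(1).$$

This also holds for $j=f$, since $D_{ff}=0$ and $p(D_{ff}|0)=1$. As $D_{jf}=-2L_j+2L_f$, it again suffices to check (4), whose first part follows from (1) and $a_n=O(\log n)$. For $j\supsetneq t$ we have $0\le D_{jf}\le D_{tf}=O_P(1)$, so

$$\mathrm{pen}_j-\mathrm{pen}_t=2(p_j-p_t)a_n+O_P(1)\xrightarrow{P}\infty.\qquad\square$$

**Proof of Proposition 1.** Let $\pi\in(0,1)$, $w=\pi(1-\pi)$, $h\in\mathbf R$ and $|z|\le1$. Then $q=\pi+wz$ lies in $(0,1)$, because $w<\min(\pi,1-\pi)$. Jensen's inequality with weights $q$ and $1-q$, followed by $\log x\le x-1$, gives

$$\begin{aligned}\log(1-\pi+\pi e^h)&\ge qh-q\log\frac q\pi-(1-q)\log\frac{1-q}{1-\pi}\\ &\ge qh-q\,\frac{q-\pi}{\pi}+(1-q)\,\frac{q-\pi}{1-\pi}\\ &=qh-\frac{(q-\pi)^2}{w}=\pi h+wzh-wz^2.\end{aligned} \tag{5}$$

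Put $\mathbf u=\boldsymbol\beta-\boldsymbol\beta_t$. Inequality (2) is trivial for $\mathbf u=0$. Otherwise let

$$\mathbf v=\mathbf I_n^{-1}\Big(\mathbf s_n+\sqrt{\lambda_n}\,\frac{\mathbf u}{\|\mathbf u\|}\Big).$$

The operator norm of $\mathbf I_n^{-1/2}$ is $\lambda_n^{-1/2}$, so $\|\mathbf I_n^{1/2}\mathbf v\|\le T_n$. By the Cauchy–Schwarz inequality, $|\mathbf x_i'\mathbf v|\le\delta_nT_n\le1$ for every $i$. We may therefore apply (5) with $\pi=\pi_i$, $h=\mathbf x_i'\mathbf u$ and $z=\mathbf x_i'\mathbf v$. Summing over $i$,

$$\begin{aligned}l(\boldsymbol\beta)-l(\boldsymbol\beta_t)&=\sum_{i=1}^n\big[y_i\mathbf x_i'\mathbf u-\log(1-\pi_i+\pi_ie^{\mathbf x_i'\mathbf u})\big]\\ &\le\mathbf u'(\mathbf s_n-\mathbf I_n\mathbf v)+\mathbf v'\mathbf I_n\mathbf v\\ &\le-\sqrt{\lambda_n}\,\|\mathbf u\|+T_n^2.\qquad\square\end{aligned}$$

**Proof of Lemma 1.** Let $g(x)=(1+x)^{r/2-1}e^{-x/2}$. As $x\to\infty$ we have $-g'(x)\sim g(x)/2$, while the $\chi_r^2$ density is $c_rx^{r/2-1}e^{-x/2}\sim c_rg(x)$ with $c_r>0$. By l'Hôpital's rule, $p(x|r)/g(x)\to2c_r$. This ratio is also continuous and positive on $[0,\infty)$, so its logarithm is bounded there. □

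## References

1. Bach, F.: Self-concordant analysis for logistic regression. Electronic Journal of Statistics 4, 384–414 (2010)
2. Boyd, S. and Vandenberghe, L.: Convex Optimization. Cambridge University Press (2004)
3. Chardon, H., Pathak, R. and Zhivotovskiy, N.: Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507 (2026)
4. Fahrmeir, L.: Asymptotic testing theory for generalized linear models. Statistics 18(1), 65–76 (1987)
5. Fahrmeir, L. and Kaufmann, H.: Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. The Annals of Statistics 13(1), 342–368 (1985)
6. Mielniczuk, J. and Teisseyre, P.: Model selection in logistic regression using p-values and greedy search. In: Security and Intelligent Information Systems, LNCS 7053, Springer (2012)
7. Pokarowski, P. and Mielniczuk, J.: P-values of likelihood ratio statistic for consistent model selection and testing. Manuscript (2011), as cited in [6]
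8. Pokarowski, P., Mielniczuk, J. and Teisseyre, P.: Linear regression model selection using p-values when the model dimension grows. arXiv:1205.4146 (2012)
9. Qian, G. and Field, C.: Law of iterated logarithm and consistent model selection criterion in logistic regression. Statistics and Probability Letters 56, 101–112 (2002)
10. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
11. Yang, X., Song, S. and Zhang, H.: Law of the iterated logarithm and model selection consistency for GLMs with independent and dependent responses. arXiv:1908.03676 (2019)
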